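\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{One Truncation Suffices: A Short Proof of $H^1$ Stability\\ for Sobolev Boundary Enforcement in PINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics-Informed Neural Networks (PINNs) are trained on a loss, and a stability theorem is needed to turn a small loss into a small error. The main theorem of Zhou, Chen, Luo and Xiang on \textit{Sobolev-Stable Boundary Enforcement} (SSBE) says that, for an elliptic Dirichlet problem, the $L^2$ residual and the $H^1$ boundary mismatch control the $H^1$ error. We give a short, self-contained proof. The mismatch is extended constantly in the vertical direction of each boundary chart. The error equation is then tested twice: with one truncation of the unknown, and with the unknown itself. No fractional spaces, compactness, duality or iteration are involved. The proof covers the non-coercive operators that the theorem allows, weakens its hypotheses, and gives an explicit constant that is polynomial in the size of the drift. We also prove the companion parabolic estimate, with a correction that we show to be necessary.
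\end{abstract}

\section{Introduction}

Neural network solvers for partial differential equations (PDEs), and PINNs~\cite{RPK} in particular, minimize the residual of the equation plus a penalty on the boundary. The norm used in that penalty determines what a small loss guarantees. Already for the Poisson equation, an $L^2$ penalty controls the error in $H^{1/2}$ and in no higher Sobolev norm~\cite{ZMM}. To recover control of the gradient, Zhou, Chen, Luo and Xiang~\cite{ZCLX} proposed SSBE, which also penalizes tangential derivatives. This paper simplifies the proof of the theorem on which their method rests.

\paragraph{Problem Settings}
On a bounded domain $\Omega\subset\sR^d$, let $u\in H^1(\Omega)$ solve
\begin{equation}\label{eq:elliptic}
\left\{
\begin{aligned}
\fL u:=-\operatorname{div}(ADu)+b\cdot Du+cu&=f &&\text{in }\Omega,\\
u&=g &&\text{on }\partial\Omega,
\end{aligned}
\right.
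\end{equation}
where $A$ has ellipticity constant $\lambda$. The SSBE population loss of a trial function $v$ is
\begin{equation}\label{eq:loss}
\fR_D(v)=\frac1{|\Omega|}\norm{\fL v-f}_{L^2(\Omega)}^2+\frac1{|B|}\norm{v-g}_{H^1(\partial\Omega)}^2,
\end{equation}
where $B\subset\sR^{d-1}$ is the ball that parametrizes the boundary charts. The main theorem of~\cite{ZCLX} (Theorem~5.2 there) is the estimate
\begin{equation}\label{eq:main}
\norm{u-v}_{H^1(\Omega)}^2\le C\,\fR_D(v)\qquad\text{for all }v\in H^2(\Omega),
\end{equation}
with $C$ depending only on the domain and the coefficients. It is stated for a $C^1$ domain, Lipschitz $A$, and bounded $b,c$ with
\begin{equation}\label{eq:linear}
\operatorname*{ess\,inf}_{\Omega}c>\frac{2d\norm{b}_{L^\infty(\Omega)}+2}{\lambda}.
\end{equation}

A proof of~\eqref{eq:main} has two tasks: to extend the boundary mismatch into $\Omega$, and to bound the remaining error $z\in H_0^1(\Omega)$ by $\fL z$. In~\cite{ZCLX} the first occupies an appendix based on mollification and the Hardy--Littlewood maximal theorem. The second is done by testing with $z$. That step needs coercivity, which~\eqref{eq:linear} does not provide when the drift is large (Section~\ref{sec:failure}). A proof at full strength must therefore treat non-coercive operators. We do so with the following device.

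\textbf{Balanced Truncation}: The drift costs at most a multiple of the squared $L^1$ norm in the energy inequality. Testing with $z_k=\operatorname{sgn}(z)(|z|-k)_+$ incurs this cost for $z_k$, but gains a multiple of $k\norm{z_k}_{L^1}$ from the zero-order term. We choose the level $k$ at which the gain is twice the cost. This bounds both $\norm{z_k}_{L^1}$ and $k$, hence $\norm{z}_{L^1}$, and testing with $z$ finishes the proof.

Estimate~\eqref{eq:main} can also be assembled from earlier results. For coercive operators it follows from the energy estimate and Gagliardo's theorem on lifting $H^{1/2}(\partial\Omega)$~\cite{Gag}; this is the usual route in the analysis of PINNs~\cite{BDPS,ZMM}. For a general drift, the classical replacement for coercivity combines the weak maximum principle, the Lax--Milgram theorem, Rellich's theorem and the Fredholm alternative~\cite[Sections~8.1--8.2]{GT}. It gives no value for the constant; see~\cite{CD,Lee1} for recent accounts. Three other routes are known to us. Bottaro and Marina~\cite{BM}, whose method is the closest to ours, cut the solution into slices on which the drift is small, and estimate the slices one after another using Sobolev's inequality. Droniou~\cite{Dro} and Boccardo, Buccheri and Cirmi~\cite{BBC} solve the adjoint problem first and then pass to its dual. Lee~\cite{Lee1,Lee2} makes the drift divergence-free with a weight controlled by Harnack's inequality. These methods reach further than ours, since they allow $c\ge0$ and unbounded drifts. By using the strict positivity of $c$, which is part of~\eqref{eq:linear}, we need only one level and no auxiliary boundary value problem.

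Most of our ingredients are old. Constant extension in a chart is folklore, and the test functions $z_k$ are Stampacchia's~\cite{Sta}. The Fourier splitting in Lemma~\ref{lem:garding} is the proof of Nash's inequality~\cite{Nash}, which Nash credits to Stein. A positive zero-order term is known to give $L^1$ bounds for the adjoint problem, and $L^\infty$ bounds for the drift problem with bounded data~\cite{Boc}. What we have not seen elsewhere is the choice of level~\eqref{eq:level} and the argument built on it.

Our contributions are the following.
\begin{itemize}
\item \textbf{An elementary proof at full strength.} Both tasks are carried out directly, from basic properties of $H^1$ functions, Plancherel's identity and the intermediate value theorem.
\item \textbf{Weaker hypotheses and an explicit constant.} The domain may be Lipschitz, $A$ bounded and measurable, and~\eqref{eq:linear} may be replaced by $c\ge c_0>0$.
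\item \textbf{A corrected parabolic estimate.} The parabolic theorem of~\cite{ZCLX} includes an $L^2$ bound on the time derivative of the error. We show that this bound fails, and prove the theorem with $H^{-1}$ in its place.
\end{itemize}

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:failure} gives the non-coercive example, which the proofs do not use. Section~\ref{sec:method} develops the balanced truncation, and Section~\ref{sec:stability} proves the stability theorems. The finite-sample bounds of~\cite{ZCLX} are a separate matter and are not treated here.

\section{Mathematical Setup and Preliminaries}\label{sec:setup}

Norms without a named domain are taken over $\Omega$. We write $\norm{\cdot}_p$ for the $L^p$ norm, using the Euclidean norm on vectors and the operator norm on matrices. The space $H_0^1$ carries the norm $\norm{\varphi}_{H^1}^2=\norm{\varphi}_2^2+\norm{D\varphi}_2^2$, and $H^{-1}$ is its dual. Thus $\norm{q}_{H^{-1}}\le\norm{q}_2$.

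\subsection{Sobolev Spaces on the Boundary}

\begin{definition}[Lipschitz domain]
A bounded domain $\Omega\subset\sR^d$ is Lipschitz if there are Cartesian coordinate systems $(x_r',x_{r,d})$, $1\le r\le l$, an open ball $B\subset\sR^{d-1}$, a number $\mu>0$ and Lipschitz functions $\gamma_r$ on $\overline B$ with the following property. The sets
\[
U_r=\{x:\ x_r'\in B,\ |x_{r,d}-\gamma_r(x_r')|<\mu\}
\]
cover $\partial\Omega$, the set $U_r\cap\partial\Omega$ is the graph of $\gamma_r$ over $B$, and $U_r\cap\Omega$ is the part of $U_r$ above that graph. (If $d=1$, then $B$ is a point of measure one.)
\end{definition}

We fix such a domain and such charts throughout.

\begin{definition}[Boundary norms]
For a function $h$ on $\partial\Omega$, let $h_r(x_r')$ be its value at the point $(x_r',\gamma_r(x_r'))$. With $H^0=L^2$, set
\[
\norm{h}_{H^s(\partial\Omega)}^2=\sum_{r=1}^l\norm{h_r}_{H^s(B)}^2,\qquad s\in\{0,1\}.
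\]
\end{definition}

These are the norms of~\cite{ZCLX}. For $s=0$ the norm is equivalent to the $L^2$ norm of surface measure. We use three textbook facts, the last only for the parabolic problem.
\begin{enumerate}
\item[(F1)] Restriction of smooth functions to $\partial\Omega$ extends to a bounded trace map $H^1(\Omega)\to L^2(\partial\Omega)$, whose kernel is $H_0^1(\Omega)$. Also, $C^\infty(\overline B)$ is dense in $H^1(B)$~\cite[Chapter~3]{McL}.
\item[(F2)] If $z\in H_0^1$ and $k\ge0$, then $z_k:=\operatorname{sgn}(z)(|z|-k)_+$ lies in $H_0^1$, and $Dz_k=\mathbf 1_{\{|z|>k\}}Dz$~\cite{Sta}.
\item[(F3)] If $z\in L^2(0,T;H_0^1)$ and $\partial_tz\in L^2(0,T;H^{-1})$, then $z\in C([0,T];L^2)$, and $\norm{z}_2^2$ is absolutely continuous with derivative $2\langle\partial_tz,z\rangle$~\cite[Section~5.9.2]{Evans}.
\end{enumerate}

\subsection{PDEs and Assumptions}

\begin{assump}[Elliptic problem]\label{as:elliptic}
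The coefficients $A,b,c$ are bounded and measurable. There are $\lambda,c_0>0$ such that, almost everywhere, $A\xi\cdot\xi\ge\lambda|\xi|^2$ for all $\xi\in\sR^d$ and $c\ge c_0$. The data satisfy $f\in L^2(\Omega)$ and $g\in H^1(\partial\Omega)$.
\end{assump}

For $w\in H^1$, the functional $\fL w\in H^{-1}$ is defined by
\[
\langle\fL w,\varphi\rangle=a(w,\varphi):=\int_\Omega\bigl(ADw\cdot D\varphi+(b\cdot Dw)\varphi+cw\varphi\bigr)\,dx,\qquad\varphi\in H_0^1.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bounded}
\norm{\fL w}_{H^{-1}}\le\Lambda\norm{w}_{H^1},\qquad\Lambda:=\norm{A}_\infty+\norm{b}_\infty+\norm{c}_\infty.
\end{equation}
A solution of~\eqref{eq:elliptic} is a function $u\in H^1$ with trace $g$ and $\fL u=f$. A loss is understood to be $+\infty$ if one of its entries does not lie in the indicated space.

The parabolic problem on $\Omega_T=\Omega\times(0,T)$ is
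\begin{equation}\label{eq:parabolic}
\partial_tu+\fL u=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=\nu,
\end{equation}
where the coefficients may now depend on $t$.

\begin{assump}[Parabolic problem]\label{as:parabolic}
The coefficients are bounded and measurable on $\Omega_T$ and obey the lower bounds of Assumption~\ref{as:elliptic}. The data satisfy $f\in L^2(\Omega_T)$, $\nu\in L^2(\Omega)$, $g\in L^2(0,T;H^1(\partial\Omega))$ and $\partial_tg\in L^2(0,T;L^2(\partial\Omega))$.
\end{assump}

Solutions $u\in L^2(0,T;H^1)$ are meant in the sense of distributions. The equation puts $\partial_tu$ in $L^2(0,T;H^{-1})$, which gives meaning to $u(0)$.

\begin{remark}[Relation to the original hypotheses]\label{rem:hyp}
The elliptic hypotheses of~\cite{ZCLX} are a special case of ours, since a $C^1$ domain is Lipschitz and~\eqref{eq:linear} allows $c_0=2/\lambda$. The same holds in the parabolic case. When $A$ is Lipschitz and $v\in H^2$, integration by parts identifies our $\fL v$ with the $L^2$ function used in~\cite{ZCLX}.
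\end{remark}

\section{Failure of Coercivity under the SSBE Hypothesis}\label{sec:failure}

This section shows why testing with the error alone cannot prove~\eqref{eq:main} under~\eqref{eq:linear}.

\medskip
\noindent\textbf{Example Construction}
Let $\Omega$ be the unit ball, $A=I$ and $\lambda=1$. For $s>1$ set
\[
b(x)=2(d+1)s\,\frac{x}{|x|},\qquad c=4d(d+1)s+3,\qquad\varphi(x)=(1-s|x|)_+.
\]
Then~\eqref{eq:linear} holds and $\varphi\in H_0^1$. On $V=\{|x|<1/s\}$ we have $|D\varphi|=s$, $b\cdot D\varphi=-2(d+1)s^2$ and $0\le\varphi\le1$. The mean of $\varphi$ over $V$ is $1/(d+1)$. Hence
\[
a(\varphi,\varphi)\le|V|\bigl(-s^2+4d(d+1)s+3\bigr),
\]
which is negative for large $s$.

The proof in~\cite{ZCLX} bounds the drift term by $\frac\lambda4\norm{D\varphi}_2^2+\frac d\lambda\norm{b}_\infty\norm{\varphi}_2^2$. Together with~\eqref{eq:linear}, this would force $a(\varphi,\varphi)\ge0$. Young's inequality in fact produces $\norm{b}_\infty^2$ in the second term, so that proof needs a lower bound on $c$ that is quadratic in the drift. The theorem itself needs no such change.

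\section{Balanced Truncation: A Substitute for Coercivity}\label{sec:method}

Under Assumption~\ref{as:elliptic}, define
\begin{equation}\label{eq:constants}
R=\frac{2\norm{b}_\infty}{\lambda},\qquad
\alpha=\min\Bigl\{\frac\lambda2,c_0\Bigr\},\qquad
\beta=\frac\lambda4R^{d+2},\qquad
K=\frac1\alpha\Bigl(\frac32+\frac{\beta|\Omega|}{c_0}\Bigr).
\end{equation}
We first measure the loss of coercivity in the $L^1$ norm.

\begin{lemma}[G\aa rding inequality with an $L^1$ remainder]\label{lem:garding}
For every $\varphi\in H_0^1$,
\[
a(\varphi,\varphi)\ge\alpha\norm{\varphi}_{H^1}^2-\beta\norm{\varphi}_1^2.
\]
\end{lemma}

\begin{proof}
Extend $\varphi$ by zero, and split the integral in Plancherel's identity $\norm{\varphi}_2^2=(2\pi)^{-d}\int|\hat\varphi|^2\,d\xi$ at $|\xi|=R$. Outside the ball use $R^2\le|\xi|^2$. Inside the ball, whose volume is at most $(2\pi R)^d$, use $|\hat\varphi|\le\norm{\varphi}_1$. This gives
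\[
R^2\norm{\varphi}_2^2\le\norm{D\varphi}_2^2+R^{d+2}\norm{\varphi}_1^2.
\]
The drift term of $a(\varphi,\varphi)$ is therefore bounded in absolute value by
\[
\frac{\lambda R}2\norm{D\varphi}_2\norm{\varphi}_2
\le\frac\lambda4\bigl(\norm{D\varphi}_2^2+R^2\norm{\varphi}_2^2\bigr)
\le\frac\lambda2\norm{D\varphi}_2^2+\beta\norm{\varphi}_1^2.
\]
The other two terms add up to at least $\lambda\norm{D\varphi}_2^2+c_0\norm{\varphi}_2^2$.
\end{proof}

\begin{prop}[Stability with zero boundary values]\label{prop:zero}
For every $z\in H_0^1$,
\[
\norm{z}_{H^1}\le K\norm{\fL z}_{H^{-1}}.
\]
\end{prop}

\begin{proof}
Put $M=\norm{\fL z}_{H^{-1}}$, and let $z_k$ be as in (F2). The function $k\mapsto\norm{z_k}_1$ is continuous, nonnegative and bounded on $[0,\infty)$. By the intermediate value theorem there is $k\ge0$ with
\begin{equation}\label{eq:level}
c_0k=2\beta\norm{z_k}_1.
\end{equation}

\emph{Testing with $z_k$.} On $\{|z|>k\}$ we have $Dz=Dz_k$ and $zz_k=z_k^2+k|z_k|$. Off this set, $z_k$ and $Dz_k$ vanish. Lemma~\ref{lem:garding} and~\eqref{eq:level} thus give
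\[
M\norm{z_k}_{H^1}\ge a(z,z_k)=a(z_k,z_k)+k\int_\Omega c\,|z_k|\,dx
\ge\alpha\norm{z_k}_{H^1}^2+\beta\norm{z_k}_1^2.
\]
Since $Mt-\alpha t^2\le M^2/(4\alpha)$ for all real $t$, we obtain $\beta\norm{z_k}_1^2\le M^2/(4\alpha)$. Moreover $|z|\le|z_k|+k$, so by~\eqref{eq:level}
\[
\norm{z}_1\le\Theta\norm{z_k}_1,\qquad\Theta:=1+\frac{2\beta|\Omega|}{c_0}.
\]

\emph{Testing with $z$.} By Lemma~\ref{lem:garding} and the last two bounds,
\[
\alpha\norm{z}_{H^1}^2\le M\norm{z}_{H^1}+\beta\norm{z}_1^2\le M\norm{z}_{H^1}+\frac{\Theta^2M^2}{4\alpha}.
\]
This says $(2\alpha\norm{z}_{H^1}-M)^2\le(1+\Theta^2)M^2$. Hence $2\alpha\norm{z}_{H^1}\le(2+\Theta)M=2\alpha KM$.
\end{proof}

\section{$H^1$-Stability Analysis of SSBE}\label{sec:stability}

It remains to move the boundary mismatch into the domain. SSBE controls a full tangential derivative, so the extension need not gain any smoothness, and mollification is unnecessary. Fix $\eta_r\in C_c^\infty(U_r)$ with $\sum_r\eta_r=1$ on $\partial\Omega$, and set
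\begin{equation}\label{eq:extension}
Eh(x)=\sum_{r=1}^l\eta_r(x)\,h_r(x_r'),
\end{equation}
each term being zero outside $U_r$.

\begin{lemma}[Constant extension: $H^s(\partial\Omega)\to H^s(\Omega)$]\label{lem:extension}
There is a constant $C_E$, depending only on the charts and cutoffs, such that $\norm{Eh}_{H^s}\le C_E\norm{h}_{H^s(\partial\Omega)}$ for $s\in\{0,1\}$. If $h\in H^1(\partial\Omega)$, then $Eh$ has trace $h$.
\end{lemma}

\begin{proof}
The function $x\mapsto h_r(x_r')$ does not depend on $x_{r,d}$, and the vertical sections of $U_r$ have length $2\mu$. By Fubini's theorem its $H^s(U_r)$ norm is $\sqrt{2\mu}\,\norm{h_r}_{H^s(B)}$. Multiplying by $\eta_r$ and summing gives the bound.

For $\psi\in C^\infty(\overline B)$, the trace of $\eta_r(x)\psi(x_r')$ is its pointwise restriction to $\partial\Omega$. Both depend continuously, in $L^2(\partial\Omega)$, on $\psi\in H^1(B)$. By density they also agree for $\psi=h_r$. So the $r$th term of~\eqref{eq:extension} has trace $\eta_rh$, and these traces sum to $h$.
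\end{proof}

\noindent\textbf{Stability for the Elliptic Problem}

\begin{theorem}[Elliptic stability]\label{thm:elliptic}
Let $\Omega$ be a bounded Lipschitz domain, let Assumption~\ref{as:elliptic} hold, and let $u\in H^1(\Omega)$ solve~\eqref{eq:elliptic}. Put $K'=(1+K\Lambda)C_E$. Then every $v\in H^1(\Omega)$ satisfies
\begin{equation}\label{eq:strong}
\norm{u-v}_{H^1}\le K\norm{\fL v-f}_{H^{-1}}+K'\norm{v-g}_{H^1(\partial\Omega)},
\end{equation}
and consequently
\begin{equation}\label{eq:final}
\norm{u-v}_{H^1}^2\le\bigl(K^2|\Omega|+(K')^2|B|\bigr)\,\fR_D(v).
\end{equation}
\end{theorem}

\begin{proof}
Let $h=g-v|_{\partial\Omega}$. We may assume $h\in H^1(\partial\Omega)$, since otherwise both right-hand sides are infinite. By Lemma~\ref{lem:extension} and (F1), the function $z=u-v-Eh$ lies in $H_0^1$. It satisfies $\fL z=(f-\fL v)-\fL Eh$. Proposition~\ref{prop:zero} and~\eqref{eq:bounded} give
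\[
\norm{u-v}_{H^1}\le\norm{z}_{H^1}+\norm{Eh}_{H^1}
\le K\norm{\fL v-f}_{H^{-1}}+(1+K\Lambda)\norm{Eh}_{H^1}.
\]
Lemma~\ref{lem:extension} turns this into~\eqref{eq:strong}. Bounding the $H^{-1}$ norm by the $L^2$ norm and applying the Cauchy--Schwarz inequality gives~\eqref{eq:final}.
\end{proof}

By Remark~\ref{rem:hyp}, this proves~\eqref{eq:main} under the hypotheses of~\cite{ZCLX}. For fixed $\Omega$, $\lambda$ and $c_0$, formula~\eqref{eq:constants} shows that $K=O(1+\norm{b}_\infty^{d+2})$.

\begin{remark}
The display in~\cite[Theorem~5.2]{ZCLX} reads $\norm{u-v}_{H^1}<C\fR_D(v)$. This is a misprint, as one sees by taking $f=0$, $g=0$ and replacing $v$ by $\varepsilon v$ with $\varepsilon\to0$. The introduction of that paper and the last line of its proof both have the form~\eqref{eq:main}.
\end{remark}

\noindent\textbf{Stability for the Parabolic Problem}

\smallskip
With $h=g-v|_{\partial\Omega}$, the parabolic SSBE loss of~\cite{ZCLX} is
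\[
\fR_D(v)=\frac{\norm{\partial_tv+\fL v-f}_{L^2(\Omega_T)}^2}{|\Omega_T|}
+\frac{\norm{v(0)-\nu}_2^2}{|\Omega|}
+\frac{\norm{\partial_th}_{L^2(0,T;L^2(\partial\Omega))}^2}{T|\partial\Omega|}
+\frac{\norm{h}_{L^2(0,T;H^1(\partial\Omega))}^2}{T|B|}.
\]
It controls $h$ in $H^1(\partial\Omega)$ but $\partial_th$ only in $L^2(\partial\Omega)$. Here it matters that the single operator $E$ is bounded for both $s=0$ and $s=1$.

\begin{theorem}[Parabolic stability]\label{thm:parabolic}
Let $\Omega$ be a bounded Lipschitz domain, let Assumption~\ref{as:parabolic} hold, and let $u\in L^2(0,T;H^1)$ solve~\eqref{eq:parabolic}. There is a constant $C$, depending only on $\Omega$ with its charts, $T$ and the coefficients, such that every $v\in L^2(0,T;H^1)$ with $\partial_tv\in L^2(\Omega_T)$ satisfies
\begin{equation}\label{eq:parbound}
\max_{[0,T]}\norm{u-v}_2^2+\norm{u-v}_{L^2(0,T;H^1)}^2+\norm{\partial_t(u-v)}_{L^2(0,T;H^{-1})}^2\le C\,\fR_D(v).
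\end{equation}
\end{theorem}

\begin{proof}
Assume $\fR_D(v)<\infty$, and take the suprema in~\eqref{eq:bounded} and~\eqref{eq:constants} over $\Omega_T$. Put $w(t)=Eh(t)$. By Lemma~\ref{lem:extension} we have $\partial_tw=E\partial_th$ and
\[
\norm{w}_{L^2(0,T;H^1)}^2+\norm{\partial_tw}_{L^2(\Omega_T)}^2\le C\,\fR_D(v).
\]
The fundamental theorem of calculus then gives $\max_{[0,T]}\norm{w}_2^2\le C\,\fR_D(v)$. So it suffices to prove~\eqref{eq:parbound} with $u-v$ replaced by $z=u-v-w\in L^2(0,T;H_0^1)$.

This function solves $\partial_tz+\fL z=F$, where $F=(f-\partial_tv-\fL v)-\partial_tw-\fL w$. The bounds on $w$ give
\[
\norm{z(0)}_2^2+\norm{F}_{L^2(0,T;H^{-1})}^2\le C\,\fR_D(v).
\]
In particular $\partial_tz\in L^2(0,T;H^{-1})$. By (F3), Lemma~\ref{lem:garding} and $\norm{z}_1^2\le|\Omega|\norm{z}_2^2$, for almost every $t$,
\[
\frac{d}{dt}\norm{z}_2^2=2\langle F,z\rangle-2a(z,z)
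\le\frac1\alpha\norm{F}_{H^{-1}}^2-\alpha\norm{z}_{H^1}^2+2\beta|\Omega|\norm{z}_2^2.
\]
Gronwall's inequality bounds $\max_{[0,T]}\norm{z}_2^2$ by $C\,\fR_D(v)$. Integrating in $t$ then gives the same bound for $\norm{z}_{L^2(0,T;H^1)}^2$. The bound on $\partial_tz=F-\fL z$ follows from~\eqref{eq:bounded}.
\end{proof}

\begin{remark}[The time derivative cannot be measured in $L^2$]
In~\cite[Theorem~5.3]{ZCLX} the last norm on the left of~\eqref{eq:parbound} is that of $L^2(\Omega_T)$. That version is false. Take the unit ball, $\fL=-\Delta+3$ and zero data, so that $u=0$. Let $\phi_j$ be $L^2$-normalized Dirichlet eigenfunctions of $\fL$, with eigenvalues $\sigma_j\to\infty$. The smooth functions $v_j=e^{-\sigma_jt}\phi_j$ satisfy
\[
\fR_D(v_j)=\frac1{|\Omega|},\qquad
\norm{\partial_tv_j}_{L^2(\Omega_T)}^2=\frac{\sigma_j}2\bigl(1-e^{-2\sigma_jT}\bigr)\longrightarrow\infty.
\]
The other two terms of~\eqref{eq:parbound} are exactly as in~\cite{ZCLX}.
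\end{remark}

\section{Conclusion}

The elliptic stability theorem for SSBE rests on two observations. Firstly, an $H^1$ function on the boundary already has all the derivatives that its extension needs, so it can be extended as a constant in each chart. Secondly, a positive zero-order term compensates for any bounded drift once the error is truncated at the level~\eqref{eq:level}. Together they prove the theorem in full, with an explicit constant, and the same extension gives the corrected parabolic estimate. We have not tried to optimize the power of $\norm{b}_\infty$ in $K$, which would be of interest for error certification in convection-dominated problems.

\end{document}
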